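# Boundedness and Convergence of the Online Gradient Algorithm for Pi-Sigma Neural Networks without a Penalty Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online gradient method for Pi-Sigma networks when the samples are reordered arbitrarily in every epoch. For the usual smooth increasing activations, inputs in general position and targets in the range of the activation, the weights are proved to stay bounded for all sufficiently small learning rates. With the classical learning rates they converge to a stationary point, with no assumption on the trajectory or on the stationary set. For almost every target vector they converge for every small learning rate sequence that tends to zero and has infinite sum, however slowly it decays. For three or more summing units this last statement requires the initial error to be below that of the zero network.

**Key words:** Pi-Sigma neural network, online gradient algorithm, stochastic input, boundedness, convergence.

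## 1 Introduction

A Pi-Sigma network (PSN) [13] applies an activation function to a product of affine forms. Kang, Xiong, Zhang and Wu [8] analysed its training by the online gradient method with special stochastic inputs (OGM-SS), now usually called random reshuffling. For learning rates of order $1/m$ they showed that the gradient tends to zero if the weights stay bounded. They also showed that the weights converge if they lie in a compact region with finitely many stationary points.

Both hypotheses are restrictive. The first cannot be checked before training. The second fails whenever the region has a nonzero stationary point in its interior, because multiplying one factor by $s$ and another by $1/s$ produces a curve of stationary points.

Later work addresses them in part. Li, Milzarek and Qiu [10] replace finiteness by the Kurdyka–Łojasiewicz inequality, for rates of order $m^{-\gamma}$ with $\gamma>1/2$, but assume bounded iterates. Josz, Lai and Li [6] assume instead that the gradient flow has bounded trajectories, again with $\gamma>1/2$. That property is known for linear networks, one-dimensional sigmoid networks and matrix sensing with measurements bounded below [7]. Bounded stochastic gradient iterates for linear networks are obtained in [11]. None of this gives boundedness for a general PSN, whose error is a bounded function when the activation is a sigmoid. For PSN, boundedness has been obtained after adding a regularization term [5].

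This paper proves boundedness for the unmodified algorithm, under conditions on the training set and the activation alone. The main observation is that, when all weight vectors are large, the gradients of the individual samples cannot cancel. For almost every target vector we then remove the restriction $\gamma>1/2$, and indeed every condition on the speed of decay.

Several tools are borrowed. We use the balance of norms in homogeneous models [4], the strong growth condition for incremental methods [14], and the length estimate of D'Acunto and Kurdyka [2]. The identity (4) below is a pathwise, discrete-time counterpart of the noise equilibrium that Ziyin, Wang, Li and Wu [15] found in a diffusion model.

## 2 PSN and OGM-SS

The network has $P$ inputs and $N\ge2$ summing units, with weights $w=(w_1,\dots,w_N)\in\mathbb R^{NP}$. The training set is $\{\xi^j,O^j\}_{j=1}^J\subset\mathbb R^P\times\mathbb R$. The last coordinate of each $\xi^j$ is the bias input $-1$, so $\|\xi^j\|\ge1$. For an activation $g$, put

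$$u_j(w)=\prod_{k=1}^N(w_k\cdot\xi^j),\quad g_j(t)=\tfrac12(O^j-g(t))^2,\quad f_j=g_j\circ u_j,\quad E=\sum_{j=1}^Jf_j. \tag{1}$$

Write $u=(u_1,\dots,u_J)$ and $O=(O^1,\dots,O^J)$. Let $\nabla_k$ be the gradient with respect to $w_k$, and let $E_k=\nabla_kE$.

Epoch $m=0,1,\dots$ uses a learning rate $\eta_m>0$ and a permutation $m_1,\dots,m_J$ of the samples:

$$w^{mJ+j}=w^{mJ+j-1}-\eta_m\nabla f_{m_j}(w^{mJ+j-1}),\qquad 1\le j\le J. \tag{2}$$

Our results hold for every sequence of permutations, random or not. The rule in [8] is $1/\eta_{m+1}=1/\eta_m+\beta$ with $\beta>0$.

The size of the sample gradients is measured by

$$S_k(w)=\Big(\sum_j\|\nabla_kf_j(w)\|^2\Big)^{1/2},\qquad S(w)=\Big(\sum_kS_k(w)^2\Big)^{1/2}. \tag{3}$$

Finally, $V$ is the span of the inputs and $d=\dim V$.

## 3 The Main Theorem

We use three conditions, none of which involves the iterates.

**(B1)** $g$ is $C^2$ and definable in an o-minimal expansion of the real field.

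**(B2)** Any $d$ of the inputs $\xi^1,\dots,\xi^J$ are linearly independent.

**(B3)** There is $T>0$ such that $t\,g_j'(t)\ge0$ for all $|t|\ge T$ and all $j$.

Condition (B1) covers the logistic function, $\tanh$, $\arctan$, softplus and polynomials [3]. Condition (B2) holds for almost every choice of inputs, whatever $J$ and $P$ are. Condition (B3) holds if $g$ is nondecreasing and every $O^j$ lies in $g(\mathbb R)$.

**Theorem 1.** *Assume (B1), and let $\{w^i\}$ be generated by (2).*

*(i) Assume (B2) and (B3). There is a constant $C_*$, depending only on $N$, $g$ and the training set, with the following property. For every $R>0$ there is $\bar\eta>0$ such that $\|w^0\|\le R$ and $\sup_m\eta_m\le\bar\eta$ imply*
$$\|w^i\|\le C_*(1+R),\qquad i=0,1,\dots$$

*In (ii)–(iv), let $\eta_m\to0$ and $\sum\eta_m=\infty$, and let $\{w^i\}$ be bounded, by (i) or for any other reason.*

*(ii) $E(w^i)$ converges and $\nabla E(w^i)\to0$.*

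*(iii) If $\eta_m=O(m^{-\gamma})$ for some $\gamma>1/2$, then $w^i$ converges to a stationary point of $E$.*

*(iv) Assume (B2) and $g'>0$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^J$, depending only on $N$, $g$ and the inputs, such that the following holds for $O\notin\mathcal N$. The vector $u(w^i)$ has a limit $u^*$. If $u^*\ne0$ or $N=2$, then $w^i$ converges to a stationary point $w^*$. If moreover $\sum\eta_m^2=\infty$, then*
$$S_1(w^*)=\dots=S_N(w^*). \tag{4}$$

*(v) In (i), suppose that $E(w^0)<E(0)$. If $\bar\eta$ is small enough, depending on $w^0$, then $\sup_mE(w^{mJ})<E(0)$. In particular, $u^*\ne0$ in (iv).*

The new assertions are (i) and (iv). For bounded sequences, (ii) and (iii) are essentially known [1, 6, 10], and we include short proofs.

For example, take the logistic activation, targets in $(0,1)$ and inputs satisfying (B2). With the rule of [8] and small $\eta_0$, parts (i) and (iii) give convergence from any given initial point, for all such targets. For almost all of them, parts (iv) and (v) allow rates such as $\eta_0/\log(m+e)$, as well as non-monotone rates.

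The theorem has two limitations. We assume definability where [8] assumes that $g_j,g_j',g_j''$ are bounded. Part (iv) leaves the convergence of the weights open when $N\ge3$ and $u^*=0$.

The examples at the end show that (B2), (B3) and the smallness of the rates cannot be dropped from (i). They also show that the monotonicity of $E(w^{mJ})$ stated in [8] can fail, so we do not assert it.

## 4 Proof of Theorem 1

The component of $w_k$ orthogonal to $V$ is constant under (2) and does not affect any $f_j$. We therefore take $w\in V^N$ throughout. Write $x^m=w^{mJ}$, and let $C$ denote constants that may change from line to line.

Put
$$a_{kj}=w_k\cdot\xi^j,\qquad b_{kj}=g_j'(u_j)\prod_{i\ne k}a_{ij},\qquad c_j=u_j\,g_j'(u_j).$$
For every $k$,
$$\nabla_kf_j=b_{kj}\xi^j,\qquad w_k\cdot\nabla_kf_j=a_{kj}b_{kj}=c_j. \tag{5}$$
Under (B3), $c_j<0$ forces $|u_j|<T$, and then $|a_{kj}|<T^{1/N}$ for some $k$. Hence
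$$\max\{-c_j,0\}\le T^{1/N}\|\nabla f_j\|. \tag{6}$$

We use the following standard facts; see [3] for the first three and [9] for the last.

* **(F1)** A definable family of nonempty sets has a definable selection. The domain of a definable map splits into finitely many $C^1$ cells on which the map is $C^1$.
* **(F2)** In a definable family of real functions on intervals, each member is $C^1$ and monotone on the subintervals left after deleting at most $n_0$ points, with $n_0$ independent of the member.
* **(F3)** A definable set with infinite fibres over a definable set of dimension $q$ has dimension greater than $q$. The critical values of a definable $C^1$ map into $\mathbb R^q$ form a set of dimension less than $q$, and such sets are null. In particular, $E$ has finitely many critical values.
* **(F4)** For a bounded set $B$ and $s\in\mathbb R$, there are $\delta>0$ and a continuous, increasing, concave $\varphi:[0,\delta)\to[0,\infty)$, of class $C^1$ on $(0,\delta)$, such that $\varphi'(E(w)-s)\|\nabla E(w)\|\ge1$ whenever $w\in B$ and $0<E(w)-s<\delta$.

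Five lemmas precede the proof. The first describes one epoch.

**Lemma 1.** *Let $L\ge1$ bound all $\|\nabla f_j\|$ and $\|\nabla^2f_j\|$ on the closed unit ball around $x^m$. Suppose that $2JL\eta_m\le1$, and put $\Lambda=6J^3L^2$. With $S$, $S_k$ and $\nabla E$ evaluated at $x^m$,*

$$\|w^{mJ+j}-x^m\|\le\min\{1,\,2\sqrt J\eta_mS\},\qquad 0\le j\le J, \tag{7}$$
$$\|x^{m+1}-x^m+\eta_m\nabla E\|\le\Lambda\eta_m^2S, \tag{8}$$
$$E(x^{m+1})\le E(x^m)-\tfrac12\eta_m\|\nabla E\|^2+\Lambda\eta_m^3S^2. \tag{9}$$

*There is a number $h_m$, independent of $k$, such that*
$$\big|\,\|x_k^{m+1}\|^2-\|x_k^m\|^2-h_m-\eta_m^2S_k^2\,\big|\le\Lambda\eta_m^3S^2. \tag{10}$$
*Under (B3), $h_m\le4\sqrt J\,T^{1/N}\eta_mS$.*

*Proof.* Write $\eta=\eta_m$. By induction each step has length at most $1/(2J)$, so the epoch stays in the ball. Let $y^j$ be the point at which sample $j$ is used, and put $G_j=\nabla f_j(y^j)$ and $D=\max_j\|w^{mJ+j}-x^m\|$. Then
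$$D\le\eta\sum_j\|G_j\|\le\eta\sqrt JS+\eta JLD,$$
which gives (7). It follows that
$$\|G_j-\nabla f_j(x^m)\|\le2\sqrt JL\eta S,\qquad \sum_j\|G_j\|\le2\sqrt JS.$$

Put $\Delta=x^{m+1}-x^m$. Summing the first bound gives $\|\Delta+\eta\nabla E\|\le2J^{3/2}L\eta^2S$, and hence (8). Since $JL\le1/\eta$,
$$E(x^{m+1})-E(x^m)\le\nabla E\cdot\Delta+\frac{\|\Delta\|^2}{2\eta}=-\frac\eta2\|\nabla E\|^2+\frac{\|\Delta+\eta\nabla E\|^2}{2\eta},$$
which gives (9).

Expanding the squared norm at each step and using (5), we obtain
$$\|x_k^{m+1}\|^2-\|x_k^m\|^2=h_m+\eta^2\tilde S_k^2,$$
where $h_m=-2\eta\sum_jc_j(y^j)$ and $\tilde S_k^2=\sum_j\|(G_j)_k\|^2$. Since $|\tilde S_k-S_k|\le2JL\eta S\le S$, we have $|\tilde S_k^2-S_k^2|\le6JL\eta S^2$. This proves (10). The bound on $h_m$ follows from (6). ∎

The next lemma limits the cancellation between samples.

**Lemma 2.** *Under (B2) and (B3) there is $C_1>0$ such that, whenever $w_k\ne0$,*
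$$S_k(w)\le C_1\Big(\|E_k(w)\|+\frac{S(w)}{\|w_k\|}\Big). \tag{11}$$
*Consequently, with $R_0=2\sqrt NC_1$,*
$$\|w_k\|\ge R_0\quad\Longrightarrow\quad S_k^2\le2C_1^2\|E_k\|^2+\frac{S^2}{2N}, \tag{12}$$
$$\min_k\|w_k\|\ge R_0\quad\Longrightarrow\quad S\le2C_1\|\nabla E\|. \tag{13}$$

*Proof.* Any $d$ inputs form a basis of $V$. So there is $\delta>0$, depending only on the inputs, such that $Z=\{j:|a_{kj}|<\delta\|w_k\|\}$ has fewer than $d$ elements. The inputs indexed by $Z$ are independent, and there are finitely many possible sets $Z$. Therefore
$$\sum_{j\in Z}|b_{kj}|\le C\Big\|\sum_{j\in Z}b_{kj}\xi^j\Big\|\le C\|E_k\|+C\sum_{j\notin Z}|b_{kj}|.$$
For $j\notin Z$, (5) gives $|b_{kj}|\le|c_j|/(\delta\|w_k\|)$. By (5) and (6),
$$\sum_j|c_j|=w_k\cdot E_k+2\sum_j\max\{-c_j,0\}\le\|w_k\|\|E_k\|+2\sqrt J\,T^{1/N}S.$$
These three estimates prove (11). Squaring gives (12), and summing (12) over $k$ gives (13). ∎

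The third lemma adapts the argument of [2] to the iteration (2). What matters is that its bound is linear in the radius.

**Lemma 3.** *Under (B1) there is $K$, depending only on $E$, with the following property. Let $A>0$. Suppose that for $p\le m<q$ Lemma 1 applies, $S(x^m)\le A\|\nabla E(x^m)\|$ and $20(A+1)\Lambda\eta_m\le1$. Then*
$$\sum_{m=p}^{q-1}\eta_mS(x^m)\le KA\max_{p\le m\le q}\|x^m\|. \tag{14}$$

*Proof.* Let $B_\rho$ be the closed ball of radius $\rho$ around $0$. For $t\in E(B_\rho)$, use (F1) to choose, definably in $(\rho,t)$, a point $\theta(\rho,t)$ minimizing $\|\nabla E\|$ on $B_\rho\cap E^{-1}(t)$. Call the minimum $\mu_\rho(t)$.

By (F2), each coordinate of $\theta(\rho,\cdot)$ has a bounded number of monotone $C^1$ pieces, each of variation at most $2\rho$. Differentiating $E(\theta(\rho,t))=t$ gives $1\le\mu_\rho(t)\|\partial_t\theta\|$ for all but finitely many $t$. Thus
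$$\int_{E(B_\rho)}\frac{dt}{\mu_\rho(t)}\le K_0\rho \tag{15}$$
with $K_0$ independent of $\rho$.

Take $\rho=\max_{p\le m\le q}\|x^m\|$. An epoch with $\nabla E(x^m)=0$ has $S(x^m)=0$ and does not move, so we discard it. For any other epoch put $G=\nabla E(x^m)$ and $\Delta=x^{m+1}-x^m$. By (8), $\|\Delta+\eta_mG\|\le\eta_m\|G\|/10$. At every point $y$ of the segment $[x^m,x^{m+1}]$,
$$\|\nabla E(y)-G\|\le JL\|\Delta\|\le\|G\|/10.$$
So $\nabla E(y)\ne0$, and the angle between $-\Delta$ and $\nabla E(y)$ is less than $\pi/3$.

Along the polygon through $x^p,\dots,x^q$, the function $E$ therefore decreases strictly, at a rate of at least $\mu_\rho(E)/2$ per unit length. By (15), the polygon has length at most $2K_0\rho$. Since $\eta_mS(x^m)\le2A\|\Delta\|$, (14) holds with $K=4K_0$. ∎

The last two lemmas are needed only for (iv). For a set $Z$ of pairs $(k,j)$, let
$$H_Z=\{w\in V^N:a_{kj}=0\text{ for all }(k,j)\in Z\}.$$

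**Lemma 4.** *Assume (B1) and $g'>0$. For all $O$ outside a null set $\mathcal N$, the following hold.*

*(a) The map $u$ takes finitely many values on the stationary set of $E$.*

*(b) For every $Z$ and every $w\in H_Z$, the differentials $du_j(w)$ with $g(u_j(w))=O^j$ are linearly independent on $H_Z$.*

*(c) No $O^j$ equals $g(0)$, and $M=\sum_jg_j'(0)\xi^j(\xi^j)^T$ is invertible on $V$.*

*Proof.* Put $Y(w)=(g(u_j(w)))_{j=1}^J$, so that $\nabla E=DY^T(Y-O)$. Consider the definable set
$$\Gamma=\{(y,O):\ y=Y(w)\text{ and }DY(w)^T(y-O)=0\text{ for some }w\}.$$
By (F1), choose such a $w=s(y,O)$ definably, and split $\Gamma$ into $C^1$ cells on which $s$ is $C^1$.

On a cell $\Gamma'$, let $q$ be the maximal rank of the projection $\pi(y,O)=y$. By the rank theorem, $\pi$ maps some open piece of $\Gamma'$ submersively onto a $q$-dimensional manifold. Since $\pi=Y\circ s$, the tangent space of this manifold at $y$ lies in the range of $DY(s(y,O))$, and so is orthogonal to $y-O$. The fibres of $\pi$ in the piece thus lie in affine spaces of dimension $J-q$. Hence $\dim\Gamma'\le J$, and so $\dim\Gamma\le J$. By (F3), the fibre of $\Gamma$ over almost every $O$ is finite. As $g$ is injective, this proves (a).

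For (b), exclude those $O$ for which $(O^j)_{j\in I}$ is a critical value of $(Y_j)_{j\in I}$ restricted to $H_Z$, for some $Z$ and some nonempty $I$. By (F3), they form a null set.

For (c), note that $g_j'(0)=(g(0)-O^j)g'(0)$. The determinant of $M$ on $V$ is therefore a polynomial in $O$. It is nonzero when every $O^j$ equals $g(0)-1$, so its zero set is null. The hyperplanes $O^j=g(0)$ are null as well. ∎

The following is a variant of known finiteness results for critical points of products of powers of linear forms; compare [12].

**Lemma 5.** *Assume (B2). Let $c\in\mathbb R^J$ have support $I$, let $l\in I$, and let $Z\subset\{1,\dots,J\}\setminus I$. Only finitely many $v\in V$ satisfy*
$$\begin{gathered}v\cdot\xi^l=1,\qquad v\cdot\xi^j\ne0\ \ (j\in I),\qquad v\cdot\xi^j=0\ \ (j\in Z),\\ \sum_{j\in I}\frac{c_j\,\xi^j}{v\cdot\xi^j}\in\operatorname{span}\{\xi^j:j\in Z\}.\end{gathered} \tag{16}$$

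*Proof.* Consider (16) in the complexification of $V$, with the bilinear dot product. The solutions form a constructible set. By Chevalley's theorem, its image under each coordinate is a finite or cofinite subset of $\mathbb C$. It therefore suffices to show that the solutions are bounded.

Suppose that solutions $v_n$ satisfy $\|v_n\|\to\infty$ and $\hat v_n=v_n/\|v_n\|\to\hat v$. The set $Z'=\{j:\hat v\cdot\xi^j=0\}$ contains $Z\cup\{l\}$. Since $\hat v\ne0$, (B2) shows that $Z'$ has fewer than $d$ elements and indexes independent inputs. Choose $\zeta\in V$ with $\zeta\cdot\xi^l=1$ and $\zeta\cdot\xi^j=0$ for the other $j\in Z'$. Multiplying the last condition of (16) by $\|v_n\|\zeta$ gives
$$\frac{c_l}{\hat v_n\cdot\xi^l}+\sum_{j\in I\setminus Z'}\frac{c_j\,(\zeta\cdot\xi^j)}{\hat v_n\cdot\xi^j}=0.$$
The first term is unbounded and the sum is bounded, a contradiction. ∎

**Proof of Theorem 1.**

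*Part (i).* We first bound the imbalance
$$Q(w)=N\max_k\|w_k\|^2-\|w\|^2=\sum_i\Big(\max_k\|w_k\|^2-\|w_i\|^2\Big),$$
and then the norm itself. Define
$$Q_*=N(R+R_0+1)^2+1,\qquad \rho_1=\sqrt{N(R_0^2+Q_*)},$$
$$C_2=4N\sqrt J\,T^{1/N}+1,\qquad \rho_*=\rho_1+1+2C_1C_2K.$$
These numbers do not depend on the learning rates, and $\rho_*\le C(1+R)$.

Let $L\ge1$ bound the first and second derivatives of all $f_j$ on $B_{\rho_*+1}$, and put $\varepsilon=1/(1+\max_{B_{\rho_*+1}}E)$. Choose $\bar\eta$ so that
$$20(2C_1+1)N\Lambda\bar\eta\le1,\qquad 4NC_1^2\bar\eta\le\varepsilon. \tag{17}$$

We prove $\|x^m\|\le\rho_*$ by induction. This holds for $m=0$. Assume it for $m\le n$. Then Lemma 1 applies to the epochs $0,\dots,n$, and $x^{n+1}\in B_{\rho_*+1}$.

Put $W=Q+\varepsilon E$, so that $W(x^0)\le Q_*$. Let $m\le n$, and choose $k$ maximizing $\|x_k^{m+1}\|$. If this maximum is at most $R_0+1$, then $W(x^{m+1})\le Q_*$. Otherwise $\|x_k^m\|\ge R_0$ by (7). Since $Q(x^m)\ge N\|x_k^m\|^2-\|x^m\|^2$, the terms $h_m$ in (10) cancel, and (12) gives
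$$\begin{aligned}Q(x^{m+1})-Q(x^m)&\le\eta_m^2(NS_k^2-S^2)+2N\Lambda\eta_m^3S^2\\&\le2NC_1^2\eta_m^2\|\nabla E\|^2-\tfrac12\eta_m^2S^2+2N\Lambda\eta_m^3S^2.\end{aligned}$$
Adding $\varepsilon$ times (9) and using (17), we get $W(x^{m+1})\le W(x^m)$. The two cases together show that $Q(x^m)\le Q_*$ for all $m\le n+1$. For these $m$,
$$\min_k\|x_k^m\|<R_0\quad\Longrightarrow\quad\|x^m\|\le\rho_1. \tag{18}$$

Let $p\in\{0,\dots,n+1\}$ be the least index such that $\min_k\|x_k^m\|\ge R_0$ for all $p\le m\le n$. Either $p=0$ or (18) applies to $x^{p-1}$. In both cases $\|x^p\|\le\rho_1+1$.

Sum (10) over $k$. The bound on $h_m$, the bound $S\le\sqrt JL$ and (17) give
$$\|x^{m+1}\|^2-\|x^m\|^2\le C_2\eta_mS(x^m),\qquad m\le n.$$
By (13), Lemma 3 applies to the epochs $p,\dots,n$ with $A=2C_1$. Hence $\rho=\max_{p\le m\le n+1}\|x^m\|$ satisfies
$$\rho^2\le(\rho_1+1)^2+2C_1C_2K\rho.$$
It follows that $\rho\le\rho_*$, which completes the induction.

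By (7), all the $w^i$ lie in $B_{\rho_*+1}$. Restoring the components orthogonal to $V$ adds at most $R$ to the norm. This proves (i).

*Parts (ii) and (v).* Fix a closed ball containing the iterates. Lemma 1 holds with a single $L$ whenever $\eta_m$ is small. Let $[s,s']$, with $s<s'$, contain no critical value of $E$. For $\eta_m$ below a threshold depending only on the ball and this interval,
$$E(x^m)\le s'\quad\Longrightarrow\quad E(x^{m+1})\le s'. \tag{19}$$
Indeed, if $E(x^m)\le s$, the increase permitted by (9) is at most $s'-s$. If $E(x^m)\in[s,s']$, then $\|\nabla E(x^m)\|$ is bounded away from zero by compactness, and (9) gives a decrease.

There are finitely many critical values, so every nonempty open interval contains such an $[s,s']$. Choosing it inside $(E(w^0),E(0))$ proves (v), since $u^*=0$ would imply $E(w^i)\to E(0)$.

Now let $\eta_m\to0$. If $\liminf E(x^m)<\limsup E(x^m)$, an interval strictly between these numbers contradicts (19). Thus $E(x^m)$ has a limit $E_\infty$.

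Suppose that $\|\nabla E(x^m)\|\ge2\mu>0$ for infinitely many $m$. By (7), $\|\nabla E(x^{n+1})-\nabla E(x^n)\|\le C_3\eta_n$ for some $C_3>0$ and all large $n$. For a large such $m$, let $q$ be the first index with $\sum_{n=m}^{q-1}\eta_n>\mu/C_3$. Then $\|\nabla E(x^n)\|\ge\mu$ for $m\le n<q$, and (9) gives
$$E(x^q)\le E(x^m)-\mu^3/(4C_3).$$
This contradicts the convergence of $E(x^m)$. So $\nabla E(x^m)\to0$.

By (7), limits along $\{x^m\}$ extend to $\{w^i\}$, here and below. This proves (ii).

*Part (iii).* Put $G_m=\|\nabla E(x^m)\|$, $\tau_m=C\sum_{n\ge m}n^{-3\gamma}$ and $F_m=E(x^m)-E_\infty+\tau_m$. If $C$ is large, (9) shows that $F_m$ eventually decreases strictly to $0$, with $\eta_mG_m^2\le2(F_m-F_{m+1})$. Since $\gamma>1/2$, we can choose $\nu\in(0,1)$ with $\gamma+\nu(3\gamma-1)>1$.

Let $m$ be large. If $F_m\ge2\tau_m$, then $E(x^m)-E_\infty\ge F_m/2$, and (F4) gives $\varphi'(F_m/2)G_m\ge1$. By concavity,
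$$\eta_mG_m\le4\big(\varphi(F_m/2)-\varphi(F_{m+1}/2)\big).$$
If $F_m<2\tau_m$, the inequality $G_m\le G_m^2F_m^{-\nu}+F_m^\nu$ gives
$$\eta_mG_m\le\frac2{1-\nu}\big(F_m^{1-\nu}-F_{m+1}^{1-\nu}\big)+\eta_m(2\tau_m)^\nu.$$
Both right-hand sides are nonnegative and summable. So $\sum\eta_mG_m<\infty$, and (8) gives $\sum\|x^{m+1}-x^m\|<\infty$. The limit is stationary by (ii).

*Part (iv).* Take $\mathcal N$ from Lemma 4, and let $\Omega$ be the set of limit points of $\{x^m\}$. It is compact, and it is connected because $x^{m+1}-x^m\to0$. By (ii), it consists of stationary points. By Lemma 4(a), $u$ has a single value $u^*$ on $\Omega$, so $u(x^m)\to u^*$.

Suppose that $u^*=0$ and $N=2$. On $\Omega$ we have $0=E_1=Mw_2$ and $0=E_2=Mw_1$. By Lemma 4(c), $\Omega=\{0\}$, and (4) holds because $S(0)=0$.

From now on let $u^*\ne0$, so that no $w_k$ vanishes on $\Omega$. Put $c_j^*=u_j^*g_j'(u_j^*)$.

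*Case 1: $c^*=0$.* Let $I=\{j:g(u_j^*)=O^j\}$. For $j\notin I$ we have $g_j'(u_j^*)\ne0$, so $u_j^*=0$. For $j\in I$ we have $u_j^*\ne0$ by Lemma 4(c).

Fix $\bar w\in\Omega$, and let $Z$ be the set of pairs with $a_{kj}(\bar w)=0$. An index $j$ occurs in $Z$ exactly when $j\notin I$. For $w$ near $\bar w$, write
$$\nabla E=\sum_{j\in I}g_j'(u_j)\nabla u_j+\sum_{(k,j)\in Z}b_{kj}\nabla a_{kj}+\sum_{j\notin I,\ (k,j)\notin Z}b_{kj}\nabla a_{kj}, \tag{20}$$
and put $\sigma=\sum_{j\in I}|g_j'(u_j)|+\sum_{(k,j)\in Z}|b_{kj}|$.

Since every $\bar w_k\ne0$, (B2) shows that the constant vectors $\nabla a_{kj}$, $(k,j)\in Z$, are independent. They are orthogonal to $H_Z$. By Lemma 4(b), they remain independent when the vectors $\nabla u_j(\bar w)$, $j\in I$, are added. Hence, near $\bar w$, the first two sums in (20) together have norm at least $\sigma/C$.

For a term of the third sum, choose $i$ with $(i,j)\in Z$. By (5), $b_{kj}=b_{ij}a_{ij}/a_{kj}$, and $a_{ij}/a_{kj}\to0$ as $w\to\bar w$. These terms are therefore $o(1)\sigma$. It follows that $S\le C\sigma$ and $\sigma\le C\|\nabla E\|$ near $\bar w$.

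By compactness, $S\le A\|\nabla E\|$ on a neighbourhood of $\Omega$, for some $A$. This neighbourhood contains $x^m$ for all large $m$. Lemma 3 gives $\sum\eta_mS(x^m)<\infty$, and $x^m$ converges by (7). At the limit $S=0$, so (4) holds.

*Case 2: $c^*\ne0$.* Let $I$ now be the support of $c^*$, and fix $l\in I$. Given $w\in\Omega$ and $k$, put $Z=\{j:a_{kj}=0\}$, which is disjoint from $I$. For $j\notin Z$ we have $b_{kj}=c_j^*/a_{kj}$. The equation $E_k=0$ therefore shows that $v=w_k/a_{kl}$ satisfies (16) with $c=c^*$.

By Lemma 5, $w_k/a_{kl}$ takes finitely many values on $\Omega$. By connectedness it is constant, and $a_{kl}$ has constant sign. So $w_k/\|w_k\|$ equals a fixed unit vector $e_k$ on $\Omega$. It remains to prove that the numbers $z_k^m=\|x_k^m\|^2$ converge.

On $\Omega$ we have $\prod_k\|w_k\|(e_k\cdot\xi^l)=u_l^*\ne0$. Hence $\prod_k\|w_k\|^2$ equals a constant $p_*>0$ there. Also
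$$\|w_k\|^2S_k^2=p_*\sum_jg_j'(u_j^*)^2\|\xi^j\|^2\prod_{i\ne k}(e_i\cdot\xi^j)^2=:\alpha_k$$
on $\Omega$, and the term $j=l$ shows that $\alpha_k>0$. Thus $\prod_kz_k^m\to p_*$, all $z_k^m$ eventually lie in an interval $[\underline z,\bar z]\subset(0,\infty)$, and (10) becomes
$$z_k^{m+1}-z_k^m=h_m+\eta_m^2\big(\alpha_k/z_k^m+o(1)\big). \tag{21}$$

If $\sum\eta_m^2<\infty$, then (21) shows that every difference $z_k^m-z_1^m$ converges. Positive numbers are determined by their differences and their product, so $\Omega$ is a single point.

Suppose that $\sum\eta_m^2=\infty$. Choose $\kappa>0$ with $\prod_k(\alpha_k/\kappa)=p_*$, and put
$$y_k^m=z_k^m-\alpha_k/\kappa,\qquad D_m=\max_ky_k^m-\min_ky_k^m.$$
The convergence of the product implies
$$\max_ky_k^m\ge-o(1),\qquad\min_ky_k^m\le o(1). \tag{22}$$
Let $k$ and $i$ attain the maximum and the minimum at time $m+1$. We have $\alpha_k/z_k^m=\kappa-\kappa y_k^m/z_k^m$ and $z_k^{m+1}-z_k^m\to0$, and likewise for $i$. So (21) and (22) give
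$$D_{m+1}-D_m\le-\kappa\eta_m^2\Big(\frac{y_k^{m+1}}{z_k^{m+1}}-\frac{y_i^{m+1}}{z_i^{m+1}}+o(1)\Big)\le-\kappa\eta_m^2\Big(\frac{D_{m+1}}{\bar z}-o(1)\Big).$$

Fix $\delta>0$. For large $m$, the inequality $D_{m+1}\ge\delta$ implies $D_{m+1}\le D_m-\kappa\delta\eta_m^2/(2\bar z)$. Since $\sum\eta_m^2=\infty$, the sequence $D_m$ eventually falls below $\delta$ and stays there. Thus $D_m\to0$, and (22) gives $z_k^m\to\alpha_k/\kappa$. The weights converge, and $S_k(w^*)^2=\kappa$ for every $k$. This proves (4) and completes the proof of Theorem 1. ∎

We end with the examples announced in Section 3. In all of them $\eta_m=\eta_0/(m+1)$, which is a case of the rule in [8].

**Example 1: (B2) cannot be dropped.** Let $g$ be logistic and $N=2$. Take the six inputs $(s,t,-1)$ with $s\in\{-1,0,1\}$ and $t\in\{0,1\}$. The target is $g(s)$ when $t=0$ and $g(1)$ when $t=1$. Then (B1) and (B3) hold.

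The product computed by the network has the form $(as+b_t)(a's+b_t')$. If $E=0$, it equals $s$ for $t=0$ and $1$ for $t=1$, identically in $s$. Then $aa'=0$, say $a'=0$, and the equations $ab_0'=1$, $ab_1'=0$, $b_1b_1'=1$ are inconsistent. So the least critical value $e_*$ of $E$ is positive. On the other hand, the choice $a=b_0'=1$, $a'=b_0=0$, $b_1'=1/b_1\to0$ shows that $\inf E=0$.

Fix $w^0$ with $E(w^0)<e_*$. The functions $g_j'$, $g_j''$ and $tg_j'(t)$ are bounded, so a step in epoch $m$ satisfies
$$\|w^{i+1}\|^2\le(1+C\eta_m^2)\|w^i\|^2+C\eta_m.$$
Hence $\|x^m\|^2\le C\log(m+2)$, uniformly in $\eta_0\le1$. For small $\eta_0$, Lemma 1 applies to every epoch with $L=C\log(m+2)$, and (9) gives
$$\sup_mE(x^m)\le E(w^0)+C\eta_0^3\sum_{n\ge0}\frac{\log^4(n+2)}{(n+1)^3}<e_*.$$
No limit point can be stationary. By (ii), the weights are unbounded, for every small $\eta_0$ and every ordering.

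**Example 2: (B3) cannot be dropped.** Let $g$ be logistic, $J=1$ and $O^1=1$, and start with all $a_{k1}>0$. Since $g_1'<0$, every $a_{k1}$ increases at each step. Bounded weights would have a limit point with all $a_{k1}>0$. Such a point is not stationary, contrary to (ii).

**Example 3: $\bar\eta$ must depend on $R$.** Let $g(t)=t$, $N=2$, $P=J=1$, $O^1=0$ and $w^m=(s_m,s_m)$. Then $s_{m+1}=s_m(1-\eta_ms_m^2)$. If $\eta_0s_0^2\ge3$, induction gives $\eta_ms_m^2\ge3$ and $|s_{m+1}|\ge2|s_m|$ for all $m$.

**Example 4: the error need not be monotone.** Let $g$ be logistic, $N=J=2$, $P=1$, $O^1=g(1)+\delta$ and $O^2=g(1)-\delta$, with $\delta>0$ small. Then $E=\delta^2+(g(w_1w_2)-g(1))^2$. Start at the minimizer $(1,1)$ and use the order $1,2$. After one epoch, as $\eta_0\to0$,
$$w_1=w_2=1-\eta_0^2\delta\big(2g'(1)^3+O(\delta)\big)+O(\eta_0^3).$$
So $E(w^J)>E(w^0)$ for all small $\eta_0$, although the weights are bounded by (i).
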